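\documentclass[10pt]{article}

\usepackage[a4paper,left=3cm,right=3cm,top=2cm,bottom=3cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\numberwithin{equation}{section}

\title{An adjoint state without fractional time derivatives\\ in the control of a viscous evolution with non-smooth dissipation}
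\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geiger and Wachsmuth derived optimality conditions for the control of a viscous evolution equation with $L^1$ dissipation. Their adjoint state is bounded in time, but the time derivative that it has in the smoothed problem is lost in the limit. We show that in space dimension $d\ge2$ no fraction of this derivative can be recovered. On every bounded Lipschitz domain we construct a least squares objective with smooth, compactly supported data for which the problem has a unique global solution. Its adjoint state, even when tested with a fixed smooth function of space, belongs to no Sobolev space of positive order in time. Hence the $W^{2,\infty}$ time regularity of optimal controls is sharp on the Sobolev scale.
\end{abstract}

{\small
\noindent{\bf Keywords:} optimal control, non-smooth state equation, regularity of adjoint variables, counterexample.

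\medskip
\noindent{\bf AMS subject classification:} 49N60, 49K20, 49J40.
}

\section{Introduction}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $I:=(0,T)$, $Q:=I\times\Omega$, and $\sigma>0$. We consider the problem
\begin{equation}\label{P}\tag{P}
\begin{aligned}
&\min\ J(z,g):=j_1(z)+j_2(z(T))+\tfrac12\|g\|_{H^1(I,L^2(\Omega))}^2\\
&\text{subject to}\quad 0\in\partial|\dot z|-\Delta z-\sigma\Delta\dot z-g,\qquad z(0)=0,\quad g(0)=0,
\end{aligned}
\end{equation}
with state $z\in H^1(I,H^1_0(\Omega))$ and control $g$. Geiger and Wachsmuth \cite[Theorem 5.10]{GW} proved that every local solution $(\bar z,\bar g)$ has adjoint variables $u$, $\xi$ and $q=u+\sigma\Delta\xi$ with
\begin{equation}\label{adj}
\dot u=-\Delta\xi-j_1'(\bar z),\qquad \xi=\ddot{\bar g}-\bar g,\qquad \xi\in L^\infty(I,H^1_0(\Omega)),
\end{equation}
which also satisfy terminal and complementarity conditions. In particular $\xi$ is unique, and $\bar g\in W^{2,\infty}(I,H_0^1(\Omega))$.

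Their proof smooths the absolute value. For $d\le4$ the smoothed adjoint states belong to $H^1(I,H^1_0(\Omega))$, but the bound degenerates with the smoothing parameter \cite[Lemma 5.3]{GW}. Some loss is to be expected, since $\xi$ may jump when the system passes from sticking to slipping. A jump, however, has bounded variation and lies in $W^{\gamma,1}$ for all $\gamma<1$. One could therefore hope that part of the time derivative survives, at least for smooth data, for global solutions, or in a weak spatial norm. Our main result, Theorem \ref{main}, shows that for $d\ge2$ this fails even when all three concessions are made together.

Let us describe related work. The rate-independent case $\sigma=0$ of \eqref{P} was treated in \cite{SWW}, where $\xi$ is obtained in a space of negative order in time. For the scalar stop operator, Brokate and Christof \cite{BC} proved a strong stationarity system whose adjoint state has bounded variation. Strong stationarity for other viscous evolution variational inequalities is studied in \cite{Betz}. To our knowledge, neither an improvement of the time regularity of $\xi$ in \eqref{adj} nor an obstruction to fractional regularity was known. In finite dimensions, Sussmann \cite{Sus} observed that every measurable control is time-optimal for a suitably designed smooth system. There the dynamics is adapted to the control. Here the state equation and the coercive control cost are given, and only a smooth least squares term is at our disposal.

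The example is built in a region where the friction force equals one. There we can work with a linear complementarity problem for the velocity $w=\dot z$, namely
\begin{equation}\label{lcp}
w\ge0,\quad q\ge0,\quad wq=0,\quad L\Delta^2w+\ddot q\in C^\infty,\qquad L:=(\sigma^2\partial_t^2-1)(\partial_t^2-1).
\end{equation}
The idea resembles a gear train. A slowly rotating wave $w$ touches zero along moving hypersurfaces. Fine spatial structure of the data turns this motion into a contact force $q$ that oscillates $N$ times faster, and this force drives the next stage. We couple $n$ such stages. The frequency is multiplied by $N^n$, the amplitude of $\ddot w$ is divided only by $N$, and the $C^k$ norm of the data grows like a power of $N$ that does not depend on $n$.

Section \ref{sec2} contains the main theorem and a sufficient condition for global optimality. Section \ref{sec3} provides a reference solution into which solutions of \eqref{lcp} can be inserted. One stage is constructed in Section \ref{sec4}, and the example is assembled in Section \ref{sec5}.

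\subsubsection*{Notation and function spaces}
We write $H:=L^2(\Omega)$ and $V:=H^1_0(\Omega)$ with $\|v\|_V=\|\nabla v\|_H$. The space $H^1_\star(I,X)$ consists of the functions in $H^1(I,X)$ that vanish at $t=0$. We set $w^-:=\max(-w,0)$. Cut-off functions are smooth and take values in $[0,1]$.

\section{The non-smooth optimal control problem}\label{sec2}

A pair $(z,g)\in H^1_\star(I,V)\times H^1_\star(I,H)$ is feasible for \eqref{P} if and only if its friction force
\[
\lambda:=g+\Delta z+\sigma\Delta\dot z
\]
satisfies $|\lambda|\le1$ and $\lambda\dot z=|\dot z|$ a.e.\ in $Q$. Every control has exactly one state, and this state belongs to $H^2(I,V)$, see \cite[Theorem 2.1, Lemma 2.2]{GW}.

\subsection{Main result}

We use objectives that fit finitely many smooth averages of the state,
\begin{equation}\label{obj}
j_1(z)=\frac12\sum_{i=0}^{i_0}\Bigl(\int_Q\phi_iz\dd x\dd t-d_i\Bigr)^2,\qquad j_2=0,\qquad \phi_i\in C_c^\infty(Q),\quad d_i\in\R.
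\end{equation}
The following theorem is proved in Section \ref{sec5}.

\begin{theorem}\label{main}
Let $d\ge2$, let $\Omega\subset\R^d$ be a bounded Lipschitz domain, let $T,\sigma>0$, and let $I_0\Subset I$ be a nonempty open interval. Then there are an objective of the form \eqref{obj} and a function $\varphi\in C_c^\infty(\Omega)$ with the following properties.
\begin{enumerate}
\item Problem \eqref{P} has a unique global solution $(\bar z,\bar g)$, and all feasible pairs satisfy
\begin{equation}\label{growth}
J(z,g)\ge J(\bar z,\bar g)+\tfrac1{16}\|g-\bar g\|_{H^1(I,H)}^2 .
\end{equation}
\item For the adjoint state $\xi=\ddot{\bar g}-\bar g$, the function $t\mapsto(\xi(t),\varphi)_H$ does not belong to $W^{\gamma,1}(I')$ for any $\gamma>0$ and any nonempty open interval $I'\subset I_0$.
\end{enumerate}
\end{theorem}

\subsection{A sufficient condition for global optimality}

For a control $g$ put $\tilde g(t):=\int_0^te^{(t'-t)/\sigma}\dot g(t')\dd t'$. If $(z,g)$ is feasible, then $f:=g+\Delta z$ solves
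\begin{equation}\label{fode}
\dot f=\dot g+(\lambda-f)/\sigma,\qquad f(0)=0 .
\end{equation}
Hence $f\in H^1(I,H)$. Since $\sigma\Delta\dot z=\lambda-f$, we obtain
\begin{equation}\label{pointwise}
|f-\tilde g|\le1,\qquad |\sigma\Delta\dot z+\tilde g|\le2\qquad\text{a.e.\ in }Q.
\end{equation}

The next lemma adapts an argument from the control of the obstacle problem, see \cite{KW,ADH} and \cite[Theorem 3.3]{CW}. The additional point is that competitors may have negative velocity.

\begin{lemma}\label{suff}
Let $(\bar z,\bar g)$ be feasible with $\bar g\in W^{2,\infty}(I,V)\cap L^\infty(Q)$ and $\dot{\bar g}(T)=0$, and put $\xi:=\ddot{\bar g}-\bar g$. Let $O=[t_0,t_3]\times\bar B\subset Q$, where $B$ is an open ball. Let $q\in L^\infty(I,V^*)$ be nonnegative with compact support in $[t_0,t_3]\times B$. Assume the following.
\begin{enumerate}
\item $\xi=0$ outside $O$. On $O$ we have $\bar\lambda=1$ and $\xi+C_0\dot{\bar z}\ge1$ for some $C_0\ge0$.
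\item $\langle q,\dot{\bar z}\rangle=0$ a.e.\ in $I$, and $U:=(-\Delta)^{-1}q$ satisfies $(3+2\|\bar g\|_\infty)\|U\|_\infty\le2\sigma$ and $4\sigma\|U\|_\infty\le1$.
\item $\ell:=-\dot q+(\sigma\partial_t-1)\Delta\xi$ belongs to $C_c^\infty(Q)$.
\end{enumerate}
Then \eqref{growth} holds for some objective of the form \eqref{obj}, and $j_1'(\bar z)=\ell$.
\end{lemma}

\begin{proof}
Let $(z,g)$ be feasible. Put $w:=\dot z$, $\zeta:=z-\bar z$, $h:=g-\bar g$ and $\|h\|:=\|h\|_{H^1(I,H)}$. We have $\dot\zeta(\lambda-\bar\lambda)\ge0$ a.e., and on $O$ this product equals $\dot{\bar z}(1-\lambda)+2w^-$. Its integral is
\[
E:=\int_Q\dot\zeta(\lambda-\bar\lambda)=\int_Q\dot\zeta h-\tfrac12\|\zeta(T)\|_V^2-\sigma\|\dot\zeta\|_{L^2(I,V)}^2 .
\]
From $E\ge0$ and an integration by parts in time we get
\begin{equation}\label{Ebound}
\|\zeta\|_{H^1(I,V)}\le C\|h\|,\qquad E\le C\|\zeta\|_{C(\bar I,H)}\|h\|.
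\end{equation}

The function $u:=q-\sigma\Delta\xi$ has compact support in time and satisfies $\dot u=-\ell-\Delta\xi$. Moreover $(\bar g,h)_{H^1(I,H)}=-\int_Q\xi h$ and $h=\lambda-\bar\lambda-\Delta\zeta-\sigma\Delta\dot\zeta$. With $O^-:=O\cap\{w<0\}$ this gives
\begin{equation}\label{first}
\int_Q\ell\zeta+(\bar g,h)_{H^1(I,H)}=\int_I\langle q,w\rangle+\int_O\xi(1-\lambda)\ge-\int_I\langle q,w^-\rangle+2|O^-|-C_0E .
\end{equation}

Take a cut-off $\chi\in C_c^\infty(B)$ that equals one near the spatial support of $q$. Since $U$ is bounded and harmonic near $\supp\nabla\chi$, the function $q+\Delta(\chi U)$ is bounded, and it is supported in $O$. Kato's inequality $-\Delta w^-\le\mathbf 1_{\{w<0\}}\Delta w$ and $\int_Ow^-\le E/2$ yield
\[
\int_I\langle q,w^-\rangle\le\|U\|_\infty\int_{O^-}|\Delta w|+CE .
\]
By \eqref{pointwise} we have $\sigma|\Delta w|\le3+2\|\bar g\|_\infty+\tilde h^2$, and $\|\tilde h\|_{L^2(Q)}\le\sigma\|h\|$. So the first term on the right is at most $2|O^-|+\frac14\|h\|^2$. By \eqref{Ebound}, the expression \eqref{first} is therefore at least $-\frac38\|h\|^2-C_1\|\zeta\|_{C(\bar I,H)}^2$.

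The embedding $H^1(I,V)\hookrightarrow C(\bar I,H)$ is compact, and test functions separate points. The usual contradiction argument and \eqref{Ebound} provide $\phi_1,\dots,\phi_{i_0}\in C_c^\infty(Q)$, independent of $(z,g)$, with
\[
C_1\|\zeta\|_{C(\bar I,H)}^2\le\frac1{16}\|h\|^2+\frac12\sum_{i=1}^{i_0}\Bigl(\int_Q\phi_i\zeta\Bigr)^2 .
\]
Set $\phi_0:=\ell$, $d_0:=\int_Q\ell\bar z-1$, and $d_i:=\int_Q\phi_i\bar z$ for $i\ge1$. Expanding the squares in $J$ gives \eqref{growth}.
\end{proof}

\section{A reference solution with a biactive region}\label{sec3}

We need a solution with a smooth adjoint state and an open region where $\dot z=0$, $\lambda=1$ and $\xi>0$.

\begin{lemma}\label{reference}
There are a cylinder $O=[t_0,t_3]\times\bar B\subset Q$ with $I_0\Subset(t_0,t_3)$, a ball $B_0\Subset B$, an open interval $I_*\Subset(\sup I_0,t_3)$, and a feasible pair $(z_1,g_1)$ with the following properties.
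\begin{enumerate}
\item $g_1\in C^\infty(\bar Q)$ vanishes for $x\notin B$, $\dot g_1(T)=0$, and $\xi_1:=\ddot g_1-g_1$ is supported in $O$.
\item On $O$ we have $\lambda_1=1$ and $\xi_1+C_0\dot z_1\ge2$ for some $C_0\ge0$.
\item $\dot z_1=0$ on $I_0\times B_0$, and $\dot z_1$ has a positive lower bound on $I_*\times B_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $0\in\Omega$. Take balls $B'\Subset B\Subset\Omega$ centered at $0$, a cut-off $\chi\in C_c^\infty(B)$ with $\chi=1$ on $B'$, and times $0<t_0<t_1<\inf I_0$ and $\sup I_0<t_2<T$. Choose a smooth function $\alpha$ that is a positive multiple of $\sinh t$ on $[0,t_0]$, is nondecreasing on $[0,t_1]$, equals $1$ on $[t_1,t_2]$, and equals $\cosh(T-t)$ on some interval $[t_3,T]$. If the last transition takes place close to $T$, then $|\dot\alpha|$ is as small as we like on $[t_1,T]$. Thus we can arrange $\tilde\alpha\ge c>0$ on $[t_0,T]$.

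Let $z_0$ be the state of $g_0:=\Lambda\alpha(t)\chi(x)$. Then $\ddot g_0-g_0$ is supported in $O$. By \eqref{pointwise}, $-\sigma\Delta\dot z_0\ge c\Lambda\chi-2$ for $t\ge t_0$. By the strong maximum principle we can fix $\Lambda$ so large that $\dot z_0\ge1$ on $O$ and $\Lambda\alpha(t_0)>1$. In particular $\lambda_0=1$ on $O$.

We claim that $z_0$ is smooth on $[t_1,t_2]\times B'$. Until the first time $t^*<t_0$ with $\Lambda\alpha(t^*)=1$, we have $z_0=0$ and $\lambda_0=f=g_0$. On $[t^*,t_0]$ we have $f\ge-1$ by \eqref{pointwise}, and testing $-\sigma\Delta\dot z_0=f-\lambda_0$ with $\dot z_0^-$ gives $\dot z_0\ge0$. Since $\Delta\dot z_0=0$ a.e.\ on $\{\dot z_0=0\}$, it follows that $\lambda_0\ge\min(f,1)$. By \eqref{fode}, $\dot f\ge0$ wherever $f<1$. Hence $f\ge1$ and $\lambda_0=1$ on $[t^*,t_0]\times B'$.

So on $I\times B'$ both $g_0$ and $\lambda_0$ are independent of $x$, and by \eqref{fode} the same holds for $\Delta z_0$. Therefore $z_0(t_1)$ and $\dot z_0(t_1)$ are smooth in $B'$. On $[t_1,t_2]$ the control is constant, and uniqueness of the state gives $\dot z_0(t)=e^{(t_1-t)/\sigma}\dot z_0(t_1)$. This proves the claim.

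Fix $t^\circ\in I_0$ and put
\[
\hat z:=z_0+\chi_1(t)\chi_2(x)\bigl(z_0(t^\circ,0)+|x|^2-z_0(t^\circ,x)\bigr).
\]
Here $\chi_1\in C_c^\infty(t_1,t_2)$ satisfies $\chi_1(t^\circ)=1$. The cut-off $\chi_2\in C_c^\infty(B')$ equals one near $0$ and has such a small support that $\partial_t\hat z\ge\frac12$ on $O$. Let $\chi_3$ be a cut-off supported in the interior of $\{\chi_2=1\}$ such that $\{\chi_3=1\}$ is a closed ball $\bar B_0$. Let $\Theta$ be a smooth function with $\Theta(t)=t$ outside a compact subset of $(t_1,t_2)$, $\Theta=t^\circ$ on $\bar I_0$, and $\Theta'>0$ outside $\bar I_0$. Define
\[
z_1(t,x):=\hat z\bigl((1-\chi_3(x))t+\chi_3(x)\Theta(t),x\bigr),\qquad g_1:=g_0-(1+\sigma\partial_t)\Delta(z_1-z_0).
\]
Then $z_1-z_0\in C_c^\infty((t_1,t_2)\times B')$, $\lambda_1=\lambda_0$, and $\dot z_1\ge0$ on $O$. So $(z_1,g_1)$ is feasible. The velocity $\dot z_1$ vanishes on $\bar I_0\times\bar B_0$, and it has a positive lower bound on the part of $O$ outside any neighborhood of this set. On $\bar I_0\times\bar B_0$ we have $g_1=1-2d$ and $\xi_1=2d-1\ge3$. Since $\xi_1$ is smooth, a large $C_0$ gives the second assertion.
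\end{proof}

\section{Multiplying the frequency}\label{sec4}

A stage is constructed from its output backwards. We are given a small, rapidly oscillating field $F$, which is required near the origin. We then look for contact forces in a ring such that only a much slower field $F^+$ remains outside. Throughout this section, integers $M\ge b\ge3$ are fixed.

\subsection{Biharmonic functions}

Write $x=(r\cos\vartheta,r\sin\vartheta,x'')$ and $v=(r,x'')\in\R^{d-1}$. Let $K_\rho\subset\R^{d-1}$ be the closed ball of radius $\rho$ about $(2,0)$. Put $A_\rho:=\{x:v\in K_\rho\}$ and $A:=A_{1/2}\subset\{\frac32\le|x|\le\frac52\}$.

Let $\cH_M$ be the space of biharmonic functions on $\R^d\setminus\{0\}$ whose expansion in spherical harmonics contains only degrees $l\le M$. The radial factors in degree $l$ are
\[
|x|^l,\qquad|x|^{l+2},\qquad|x|^{2-d-l},\qquad|x|^{4-d-l}.
\]
A factor $\log|x|$ appears when two exponents coincide, which happens only for $d\in\{2,4\}$ and $l\le1$. Let $\cF_{b,M}\subset\cH_M$ consist of the functions whose components of degree $l\ge b$ vanish at infinity. We identify these finite-dimensional spaces with Euclidean spaces.

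The fundamental solution $G$ of $\Delta^2$ is a multiple of $|x|^{4-d}$, with an extra factor $\log|x|$ if $d\in\{2,4\}$. Expand $G(x-x')$ in spherical harmonics with respect to $x$ in $|x|<|x'|$. The terms of degree less than $b$ form a biharmonic polynomial in $x$. Let $\cG(x,x')$ be $G(x-x')$ minus this polynomial. Let $\Psi(x')\in\cF_{b,M}$ be the part of degree at most $M$ of $\cG(\cdot,x')$ in $|x|>|x'|$. Then
\begin{equation}\label{decay}
|\cG(\rho x,x')|\le C\rho^b,\qquad|\cG(x/\rho,x')-\Psi(x')(x/\rho)|\le C\rho^{M-1}
\end{equation}
for $1\le|x|\le2$, $x'\in A$ and $0<\rho\le\frac13$. The same bounds hold for all derivatives in $(x,x')$.

\begin{lemma}\label{components}
The components of the vector-valued function $\Psi$ are linearly independent elements of $\cH_M$.
\end{lemma}

\begin{proof}
The kernel $\cG$ is biharmonic in $x'$ off the diagonal, and it is invariant under simultaneous orthogonal transformations of $x$ and $x'$. Hence the components belong to $\cH_M$.

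Let $F\in\cF_{b,M}$. Take a radial cut-off $\chi$ that vanishes for $|x|\le1$ and equals one for $|x|\ge2$, and put $Z:=\Delta^2(\chi F)$. The function $\int\cG(\cdot,x')Z(x')\dd x'-\chi F$ is biharmonic in $\R^d$. Its components of degree less than $b$ vanish near $0$, and the others vanish at infinity. So it is zero, and $\int\Psi Z\dd x'=F$. Thus the values of $\Psi$ span $\cF_{b,M}$.
\end{proof}

\subsection{Contact surfaces and their potentials}

From now on functions depend on a large integer $N$, and constants do not. We fix $a\in(0,\frac16]$ and put $\eps:=N^{-a}$. Time ranges over $[-1,1]$, and $s$ denotes an additional periodic phase variable. For $\kappa=\kappa(N)>0$ and a smooth function $f$ of $(t,s)$, $(t,s,v)$ or $(t,s,x)$, we write
\[
f=\cO(\kappa)\quad\text{if}\quad|\partial^\alpha f|\le C_\alpha\,\kappa\,N^{2|\alpha|}\ \text{ for all multi-indices }\alpha .
\]
We write $f=\cO_1(\kappa)$ if $f$, $\partial_sf$ and $\nabla_vf$ are $\cO(\kappa)$. These bounds multiply under products. The classes $\cO(1)$ and $\cO_1(1)$ are preserved by composition with fixed smooth functions on compact sets.

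Let $\beta(t,s,v)=\cO_1(\eps)$ be defined for $s\in\R/2\pi b\Z$ and $v\in K_{1/2}$. Let $X(t,s,v)\in A$ be the point with coordinates $v$ and
\[
\vartheta=\bigl(s+\beta(t,s,v)\bigr)/b .
\]
For large $N$, the map $X(t,\cdot)$ is a uniformly bi-Lipschitz diffeomorphism onto $A$ with Jacobian $\mathsf j=r(1+\beta_s)/b$. We denote the $s$-component of its inverse by $\theta(t,x)$. At phase $s$, contact will take place on the $b$ hypersurfaces $\theta\equiv s$, where $\equiv$ means congruence modulo $2\pi$. The \emph{trace} of a function $y(t,s,x)$ is $y(t,s,X(t,s,v))$.

Through $X$ we identify functions of $(t,s,v)$ with functions of $(t,x)$. The time derivative at fixed $x$ is $\partial_t-\beta_t(1+\beta_s)^{-1}\partial_s$, and it maps $\cO(\kappa)$ to $\cO(N^4\kappa)$. Consequently,
\begin{equation}\label{convert}
f(t,s,v)=\cO(\kappa)\quad\Longrightarrow\quad|\partial_{t,x}^\alpha f|\le C_\alpha\,\kappa\,N^{4|\alpha|}.
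\end{equation}

A \emph{profile} is a function $\Pi(\omega;t,s,v)$ that is continuous and $2\pi$-periodic in $\omega$, is smooth for $\omega\in[0,2\pi]$, and vanishes for $v\notin K_{1/4}$. We write $\Pi=\cO(\kappa)$ if each $\partial_\omega^i\Pi$ is $\cO(\kappa)$, uniformly in $\omega\in(0,2\pi)$. Its potential is
\[
\Phi[\Pi](t,s,x):=\iint\cG\bigl(x,X(t,s',v')\bigr)\,\Pi(s-s';t,s',v')\dd s'\dd v' .
\]
Thus $\Delta^2\Phi[\Pi]=\Pi/\mathsf j$, evaluated at $\omega=s-\theta(t,x)$. The far field $\Phi^\infty[\Pi](t,s)\in\cF_{b,M}$ is defined by the same integral with kernel $\Psi(X(t,s',v'))$.

\begin{lemma}\label{potential}
Let $\beta=\cO_1(\eps)$, $\Pi=\cO(\kappa)$, and $\Phi:=\Phi[\Pi]$.
\begin{enumerate}
\item $\Phi$, $\partial_s\Phi$ and $\partial_s^2\Phi$ are continuous, and they are bounded by $C\kappa$ on $A$. On compact sets disjoint from $A_{1/4}$ we have $\Phi=\cO(\kappa)$.
\item The traces of $\Phi$ and $\partial_s\Phi$ are $\cO_1(\kappa)$. If $\Pi$ is kept fixed and $\beta$ changes by $\cO_1(\kappa')$ with $\kappa'\le\eps$, then these traces change by $\cO_1(\kappa\kappa')$.
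\end{enumerate}
\end{lemma}

\begin{proof}
The functions $\Phi$, $\partial_s\Phi$, $\nabla\Phi$ and $\nabla\partial_s\Phi$ are volume potentials with kernel $\cG$ or $\nabla_x\cG$ and density $\Pi$ or $\partial_\omega\Pi$. The function $\partial_s^2\Phi$ is the volume potential with density $\partial_\omega^2\Pi$ plus the single layer potential
\[
\sum_{s'\equiv s}\int\cG\bigl(x,X(t,s',v')\bigr)\bigl(\partial_\omega\Pi(0+;t,s',v')-\partial_\omega\Pi(0-;t,s',v')\bigr)\dd v' .
\]
All these integrals are weakly singular, which gives continuity and boundedness. Away from $A_{1/4}$ the kernel is smooth, and we may differentiate under the integral after substituting $s'=s-\omega$. This proves the first assertion.

For the traces, substitute $(s',v')=(s,v)-(\omega,\zeta)$ with $|\omega|\le\pi b$, and put $\rho:=|(\omega,\zeta)|$. Then
\[
X(t,s,v)-X(t,s',v')=\rho\,\Xi,
\]
where $\Xi$ is the mean of a directional derivative of $X$ along a segment. As a function of $(t,s,v)$ we have $\Xi=\cO(1)$ and $|\Xi|\ge c>0$, uniformly in $(\omega,\zeta)$. Now $\rho^{d-4}G(\rho\Xi)-G(\Xi)$ is a polynomial in $\Xi$ times $\log\rho$, and $\cG(x,x')-G(x-x')$ is smooth. Hence the kernels $\cG$ and $\nabla_x\cG$ are
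\[
\cO\bigl(1+\rho^{4-d}(1+|\log\rho|)\bigr)\qquad\text{and}\qquad\cO\bigl(1+\rho^{3-d}(1+|\log\rho|)\bigr).
\]
These bounds are locally integrable in $\zeta\in\R^{d-1}$, uniformly in $\omega$. So the traces of all five functions above are $\cO(\kappa)$, and the chain rule gives the $\cO_1$ bounds.

If $\beta$ changes by $\cO_1(\kappa')$, then $X$, its first derivatives in $(s,v)$, and $\Xi$ change by $\cO(\kappa')$. Integrating along the segment between the two functions $\beta$, we gain the factor $\kappa'$ in each estimate.
\end{proof}

We will use the periodic Bernoulli functions
\[
p_l(\omega):=\frac1{2\pi}\sum_{k\ne0}(\mathrm ik)^{-l}e^{\mathrm ik\omega},\qquad l\in\Z .
\]
They satisfy $p_l'=p_{l-1}$, and $p_0=\delta_{\rm per}-\frac1{2\pi}$, where $\delta_{\rm per}$ is the Dirac comb on $2\pi\Z$. We have $p_1=(\pi-\omega)/2\pi$ on $(0,2\pi)$, and $p_l\in C^{l-2}$ for $l\ge2$.

\subsection{Bending the contact surfaces}

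The stage will be driven by the rotating harmonic polynomial
\[
Y(s,x):=-r^b\cos(s-b\vartheta),
\]
whose minima in $s$ correspond to $\beta=0$. Forces on these flat surfaces cannot produce every far field, because the element $\partial_sY$ of $\cH_M$ vanishes there. We therefore bend the surfaces by a load $\eps m_0$. Let $X_0$ denote $X$ for $\beta=0$. To first order the displacement will be $\eps\beta_0$, where
\begin{equation}\label{beta0}
\beta_0(s,v):=-r^{-b}\iint\cG\bigl(X_0(s,v),X_0(s',v')\bigr)\,p_1(s-s')\,m_0(s',v')\dd s'\dd v' .
\end{equation}
For smooth $m_0$ supported in $v\in K_{1/4}$, this function is smooth by Lemma \ref{potential}. Fix a cut-off $\chi_0(v)$ that is positive exactly in the interior of $K_{1/8}$, and define the Gram matrix
\[
\Gamma(t,s):=\sum_{s'\equiv s}\int\chi_0(v)\,(\Psi\Psi^{\top})\bigl(X(t,s',v)\bigr)\dd v .
\]

\begin{lemma}\label{gram}
There is a smooth function $m_0(s,v)\ge0$, independent of $N$, which vanishes for $v\notin K_{1/4}$, is positive for $v\in K_{1/8}$, and has the following property. If $\beta=\eps\beta_0+\cO_1(\eps^2)$, then $\Gamma$ is invertible for large $N$, and $\Gamma^{-1}=\cO(\eps^{-2})$.
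\end{lemma}

\begin{proof}
Let $\Sigma:=\{X_0(s,v):s\equiv0,\ v\in K_{1/8}\}$.

\emph{Step 1. If $\psi\in\cH_M$ and $\psi=\partial_\vartheta\psi=0$ on $\Sigma$, then $\psi=0$.}
By analyticity both functions vanish on the half-hyperplanes $b\vartheta\equiv0$. Let first $d=2$. The coefficient of $r^l$ or of $r^l\log r$ in $\psi$ is a trigonometric polynomial $\sum h_ke^{\mathrm ik\vartheta}$ with frequencies in $\{l,l-2\}\cup\{-l,2-l\}$. It has double zeros at all multiples of $2\pi/b$. Hence $\sum h_k=\sum kh_k=0$, where the sums run over any one residue class modulo $b$. Since $b\ge3$, each class contains at most two of the frequencies. Thus all $h_k$ vanish.

For $d\ge3$, expand $\psi$ in powers of $(x_1,x_2)$ near a point $(0,0,x'')\ne0$. The first nonzero homogeneous term would be biharmonic in $(x_1,x_2)$ and would have the same double zeros. The planar case excludes this.

\emph{Step 2. A family of good displacements.}
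Let $\mathcal N\subset\cH_M$ be the subspace of functions that vanish on $\Sigma$. Call $\mathsf b\in C(\Sigma)$ \emph{good} if the linear map
\begin{equation}\label{good}
\mathcal N\times\mathcal N^\perp\ni(\psi_0,\psi_1)\mapsto\psi_1+\mathsf b\,\partial_\vartheta\psi_0\in L^2(\Sigma,\chi_0\dd v)
\end{equation}
is injective. Put $n_0:=2M+d+1$. Fix points $v_1,\dots,v_{2n_0}$ with distinct norms in the interior of $K_{1/4}\setminus K_{1/8}$. Consider the functions
\begin{equation}\label{family}
\mathsf b=r^{-b}\sum_{i=1}^{2n_0}\alpha_i\,\cG(\cdot,x_i),
\end{equation}
where $x_i$ is any point with $v$-coordinate $v_i$, all $|\alpha_i|\le\frac12$, and $|\alpha_i|\ge\frac1{10}$ for at least $n_0$ indices. They form a compact subset of $C(\Sigma)$. We claim that they are good.

Let $(\psi_0,\psi_1)$ be in the kernel of \eqref{good}. Consider a ray $\{\rho e:\rho>0\}$, $|e|=1$, through the relative interior of $\Sigma$. If $d\ge3$, we require that $e$ is parallel to no $x_i$, which leaves a dense set of rays. Restrict the identity $\psi_1+\mathsf b\,\partial_\vartheta\psi_0=0$ to the ray and continue it analytically in $\rho$. Apart from $\rho=0$, singularities occur only in the terms $G(\rho e-x_i)$, at the roots of $\rho^2-2\rho\,e\cdot x_i+|x_i|^2$. These roots have modulus $|v_i|$, so they differ for different $i$.

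Suppose that $f(\rho):=\partial_\vartheta\psi_0(\rho e)$ does not vanish identically. For each $i$ with $\alpha_i\ne0$, the product $f(\rho)G(\rho e-x_i)$ must be holomorphic near the corresponding roots. If $d$ is odd or $d\in\{2,4\}$, this is impossible, since the roots are branch points. If $d\ge6$ is even, the roots are poles, so $f$ has at least $n_0$ nonzero roots. But in this case $f$ is a Laurent polynomial with exponents between $2-d-M$ and $M+2$, and it has at most $n_0-1$ nonzero roots. Hence $\partial_\vartheta\psi_0=0$ on $\Sigma$. Step 1 gives $\psi_0=0$, and then $\psi_1=0$.

\emph{Step 3. Choice of $m_0$.}
By compactness, the maps \eqref{good} are bounded below uniformly for $\mathsf b$ in a neighborhood of the family \eqref{family}. Put $s_i:=0$ for $i\le n_0$ and $s_i:=\pi/2$ for $i>n_0$. Let $m_0$ be a sum of nonnegative bumps of mass one concentrated near the points $(s_i,v_i)$, plus a small multiple of a cut-off in $v$ that is supported in $K_{1/4}$ and positive on $K_{1/8}$.

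For every $s$, one of the numbers $s$ and $s-\pi/2$ has distance at least $\pi/4$ from $\pi\Z$. Near such a number $p_1$ is continuous, and at it $|p_1|\ge\frac18$. So if the bumps are narrow and the multiple is small, then for every $s$ the restriction of $\beta_0$ to the surfaces $s'\equiv s$, $v\in K_{1/8}$, rotated back to $\Sigma$, lies in this neighborhood.

The space $\cH_M$ is rotation invariant, so it suffices to estimate in the rotated position. For $\psi=\psi_0+\psi_1\in\mathcal N\oplus\mathcal N^\perp$, Taylor's formula gives
\[
\bigl|\psi(X)-\psi_1-\beta_0\,\partial_\vartheta(\eps\psi_0/b)\bigr|\le C\eps\,(|\psi_1|+\eps|\psi_0|)\qquad\text{on }\Sigma .
\]
The $L^2$ norm of $\psi(X)$ is therefore at least $c\,\eps|\psi|$ for large $N$. With Lemma \ref{components} this shows $\Gamma\ge c\,\eps^2$. For $\alpha\ne0$ we have $|\partial^\alpha\Gamma|\le C_\alpha(1+\eps^2N^{2|\alpha|})\le2C_\alpha\eps^2N^{2|\alpha|}$. Differentiating $\Gamma\Gamma^{-1}=\mathrm{id}$ now proves the claim.
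\end{proof}

\subsection{Construction of one stage}

Fix $h\ge5$ and put $\tau:=N^{-h}$. For a function or distribution $f(t,s,x)$ of the kind used below, we write
\[
[f](t,x):=e^{-Nt^2}f(t,t/\tau,x).
\]
The Gaussian factor will allow us to switch the stage on and off with smooth data.

\begin{proposition}\label{stage}
Let $k\in\N$ and $\delta\in(0,1]$. Let $F(t,s)\in\cF_{b,M}$ be $2\pi$-periodic with mean zero in $s$, and assume $\partial_s^2F=\cO(\eps^6)$. For all large $N$ there are a continuous function $y(t,s,x)$, $x\ne0$, which is $2\pi$-periodic in $s$, a function $y_*(t,x)$, $x\in A_{1/3}$, a field $F^+$, and a weakly continuous family of nonnegative measures $\mathfrak q(t)$ on $A_{1/4}$ with the following properties.
\begin{enumerate}
\item $F^+(t,s)\in\cF_{b+1,M}$ is a trigonometric polynomial in $s$ of degree at most $N$ with mean zero, and $\partial_s^2F^+=\cO(1)$. For $1\le|x|\le2$, uniformly in $0<\rho\le\frac13$,
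\[
(y-F)(t,s,\rho x)=\cO(\rho^b),\qquad(y-F^+)(t,s,x/\rho)=\cO(\rho^{M-1}).
\]
\item On compact subsets of $\{x\ne0\}$ we have $|y|\le C$. For $|t|>\delta/2$ the function $y$ is smooth there, with $|\partial^\alpha y|\le C_\alpha N^{4|\alpha|}$.
\item $y\ge y_*$ on $A_{1/3}$, and $y(t,t/\tau,x)=y_*(t,x)$ for $x\in\supp\mathfrak q(t)$. The function $y_*$ is smooth, with $|\partial^\alpha y_*|\le C_\alpha N^{4|\alpha|}$.
\item $\mathfrak q(t)=0$ for $|t|\ge\delta/2$, and every ball of radius $\rho$ has $\mathfrak q(t)$-measure at most $C\rho^{d-1}$.
\item $\tau^2L\Delta^2[y]+\ddot{\mathfrak q}$ is a smooth function supported in $1\le|x|\le3$. Its $C^k$ norm is at most $CN^{4k+8}$.
\end{enumerate}
\end{proposition}

It is essential that the exponent in the last item does not depend on $\tau$, $b$ or $M$.

\begin{proof}
Fix an integer $P\ge(h+4)(k+8)$. Call a pair of functions $(\beta,m)$ of $(t,s,v)$ \emph{admissible} if
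\[
\beta=\eps\beta_0+\cO_1(\eps^2),\qquad m=\eps m_0+\cO(\eps^2),\qquad m=\eps m_0\ \text{ for }v\notin K_{1/8}.
\]
Then $m\ge0$ for large $N$. Call two admissible pairs \emph{$\kappa$-close} if their functions $\beta$ differ by $\cO_1(\kappa)$ and their functions $m$ differ by $\cO(\eps\kappa)$. Any two admissible pairs are $\eps$-close.

\emph{Step 1. Integration in time.}
We use the classical progressing wave expansion, see \cite[Chapter VI]{CH}. Let $(\beta,m)$ be admissible. Put $\nu:=1-\tau\theta_t=1+\cO(N^{-3})$ and $\mathsf d:=\tau(\partial_t-2Nt)$, with $\partial_t$ taken at fixed $x$. The operator $\mathsf d$ maps $\cO(\kappa)$ to $\cO(\kappa/N)$. For a function $c(t,x)$ we have
\begin{equation}\label{wave}
\tau\partial_t[c\,p_l(s-\theta)]=[\nu c\,p_{l-1}(s-\theta)+(\mathsf dc)\,p_l(s-\theta)].
\end{equation}
Put $\mu:=\nu^2m/\mathsf j$, and insert the formal series $Z=\sum_{l\ge2}c_l\,p_l(s-\theta)$ into
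\[
\mathcal E(Z,\mu):=\tau^4L[Z]+\sigma^2\tau^2\partial_t^2[\mu\,p_0(s-\theta)].
\]
The coefficient of $p_{l-4}$ is $\sigma^2\nu^4c_l$ plus two kinds of terms. There are terms in $c_{l-i}$, $1\le i\le4$, which contain $i$ factors $\mathsf d$ or $\tau$. For $l\le4$ there are also terms in $\mu$, which contain $l-2$ factors $\mathsf d$. Setting all coefficients equal to zero determines
\[
c_2=-m/\mathsf j,\qquad c_l=\cO(\eps N^{2-l}).
\]
Each $c_l$ is obtained by applying a linear differential operator to $m$. By the same recursion, the functions $c_l$ of two $\kappa$-close pairs differ by $\cO(\eps\kappa N^{2-l})$. We define the profile
\[
\Pi:=\mathsf j\sum_{l=2}^{P+2}c_l\,p_l(\omega)=-m\,p_2(\omega)+\Pi_1 .
\]
The remainder $\Pi_1$ is $C^1$ in $\omega$ and is $\cO(\eps/N)$. It changes by $\cO(\eps\kappa/N)$ between $\kappa$-close pairs.

\emph{Step 2. The contact condition and the far field.}
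Put $y_0:=F+Y+\Phi[\Pi]$. We want the trace of $\partial_sy_0$ to vanish. The trace of $\partial_sY$ is $-r^b\sin\beta$, so this condition reads $\beta=\beta^+$, where
\begin{equation}\label{betaplus}
\beta^+:=\arcsin\Bigl(r^{-b}\,\partial_s\bigl(F+\Phi[\Pi]\bigr)(t,s,X)\Bigr).
\end{equation}

We also want the far field to contain no high frequencies. Define
\[
\cM m(t,s):=\sum_{s'\equiv s}\int\Psi\bigl(X(t,s',v)\bigr)\,m(t,s',v)\dd v,\qquad
\cD:=\partial_s^2F-\eps\cM m_0+\partial_s^2\Phi^\infty[\Pi_1].
\]
Since $p_2''=\delta_{\rm per}-\frac1{2\pi}$, we have
\begin{equation}\label{far}
\partial_s^2\bigl(F+\Phi^\infty[\Pi]\bigr)=\cD-\cM(m-\eps m_0)+\text{a function of }t .
\end{equation}
Let $1-\cP$ be the Fourier multiplier in $s$ with symbol $\chi(\cdot/N)$, where $\chi\in C_c^\infty(-1,1)$ is even and equals one near $0$. The standard kernel estimates give $\|\cP f\|_\infty\le C\|f\|_\infty$ and $\|\cP f\|_\infty\le CN^{-1}\|\partial_sf\|_\infty$. Set
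\begin{equation}\label{mplus}
m^+:=\eps m_0+\chi_0\,\Psi(X)^{\top}\Gamma^{-1}\cP\cD .
\end{equation}
By the definition of $\Gamma$, we have $\cM(m^+-\eps m_0)=\cP\cD$.

\emph{Step 3. Iteration.}
We show first that $(\beta^+,m^+)$ is admissible. Since $F$ has mean zero, the trace of $\partial_sF$ is $\cO_1(\eps^6)$. Moreover $\Pi=-\eps m_0p_2+\cO(\eps^2)$. Comparing with $\beta=0$ in Lemma \ref{potential} and using \eqref{beta0}, we find $\beta^+=\eps\beta_0+\cO_1(\eps^2)$.

Next, $\partial_s\cM m_0=\cO(1)$, so $\cP\cM m_0=\cO(1/N)$. The term $\partial_s^2\Phi^\infty[\Pi_1]$ is the integral of $\Psi(X)\partial_\omega^2\Pi_1$, so it is $\cO(\eps/N)$. As $1/N\le\eps^6$, we get $\cP\cD=\cO(\eps^6)$. Lemma \ref{gram} then gives $m^+-\eps m_0=\cO(\eps^4)$.

Now take two $\kappa$-close pairs with $\kappa\le\eps$. By Lemma \ref{potential}, their functions $\beta^+$ differ by $\cO_1(\eps\kappa)$. Their functions $\cP\cD$ differ by $\cO(\eps\kappa/N)$, and their matrices $\Gamma^{-1}$ differ by $\cO(\eps^{-4}\kappa)$. Hence their functions $m^+$ differ by
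\[
\cO\bigl(\eps^{-4}\kappa\cdot\eps^6+\eps^{-2}\cdot\eps\kappa/N\bigr)=\cO(\eps^2\kappa).
\]
So the new pairs are $\eps\kappa$-close. Starting from $(\eps\beta_0,\eps m_0)$, after $\lceil P/a\rceil$ iterations we reach an admissible pair with
\[
\beta^+-\beta=\cO(N^{-P}),\qquad m^+-m=\cO(N^{-P}).
\]
The number of iterations does not depend on $N$. We fix this pair.

By \eqref{betaplus}, the trace of $\partial_sy_0$ is $\cO(N^{-P})$. Put
\[
F^+:=Y+p_2*(1-\cP)\cD,\qquad F^{\rm err}:=F+Y+\Phi^\infty[\Pi]-F^+,
\]
with periodic convolution in $s$. Then $F^+$ has the properties stated in item 1. All terms in $F^{\rm err}$ have mean zero in $s$. Thus \eqref{far} and \eqref{mplus} give $F^{\rm err}=\cO(N^{-P})$.

\emph{Step 4. Removing the errors.}
Take a cut-off $\eta\in C_c^\infty(-\delta/2,\delta/2)$ with $\eta=1$ on $[-\delta/4,\delta/4]$. Let $\hat\mu$ and $\hat c_l$ be the functions produced by Step 1 from $(\beta,\eta m)$. They obey the same bounds as $\mu$ and $c_l$.

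We sum the whole series by Borel's method. Put $\hat p_l:=p_l$ for $l\le P+2$. For $l>P+2$, let $\hat p_l$ be $p_l$ with its Fourier modes of order at most $n_l$ removed, so that $\|\hat p_l\|_{C^{l-2}}\le1/n_l$. Choose $n_l$, independent of $N$, so large that the derivatives of $\mathsf j\hat c_l\hat p_l$ of order at most $l-2$ satisfy the $\cO(N^{-P})$ bounds for profiles with constant $2^{-l}$. Then
\[
\hat\Pi:=\mathsf j\sum_{l\ge2}\hat c_l\,\hat p_l(\omega)
\]
is a profile. We have $\hat\Pi-\Pi=\cO(\eps)$, and $\hat\Pi-\Pi=\cO(N^{-P})$ for $|t|\le\delta/4$.

Put $\hat Z:=\sum_{l\ge2}\hat c_l\,\hat p_l(s-\theta)$. For each $l_0\ge P+2$, this function differs from $\sum_{l\le l_0}\hat c_l\,p_l(s-\theta)$ by a function of class $C^{l_0-1}$. By the recursion of Step 1, $\mathcal E(\hat Z,\hat\mu)=[S_1]$ with $S_1\in C^{l_0-5}$ for every $l_0$. So $S_1$ is smooth. Taking $l_0=P+2$ and using \eqref{convert} off the contact surfaces, we obtain $|\partial^\alpha S_1|\le C_\alpha N^{4|\alpha|-P}$.

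Let $\chi_A$ be a cut-off supported in the interior of $A$ with $\chi_A=1$ on $A_{1/3}$. Let $\chi_\infty$ be a cut-off that vanishes for $|x|\le\frac52$ and equals one for $|x|\ge3$. Define
\[
y_1:=y_0+\chi_A\Phi[\hat\Pi-\Pi]-\chi_\infty F^{\rm err},\qquad y:=y_1-\chi_A\,e\,\sin(s-\theta),
\]
where $e(t,x):=\partial_sy_1(t,\theta(t,x),x)$. By Lemma \ref{potential}, in the variables $(t,s,v)$ we have $e=\cO(\eps)$, and $e=\cO(N^{-P})$ for $|t|\le\delta/4$. Finally put
\[
y_*(t,x):=y(t,\theta(t,x),x),\qquad\mathfrak q:=\sigma^2[\hat\mu\,\delta_{\rm per}(s-\theta)].
\]

\emph{Step 5. Verification.}
We have $y-F=Y+\Phi[\Pi]$ for $|x|\le1$, and $y-F^+=\Phi[\Pi]-\Phi^\infty[\Pi]$ for $|x|\ge3$. So item 1 follows from \eqref{decay}. For $|t|>\delta/2$ we have $\hat\Pi=0$, and the potential enters $y_1$ only as $(1-\chi_A)\Phi[\Pi]$. So item 2 follows from Lemma \ref{potential} and \eqref{convert}.

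On $A$, the first two $s$-derivatives of $y-Y$ are continuous and bounded by $C\eps$. Hence $s\mapsto y(t,s,x)$ has exactly two critical points modulo $2\pi$, a minimum near $b\vartheta$ and a maximum near $b\vartheta+\pi$. For $x\in A_{1/3}$ the point $s=\theta=b\vartheta-\beta$ is critical by the choice of $e$, so it is the minimum. The trace of $y$ is $\cO(1)$, and \eqref{convert} completes the proof of item 3.

The measure $\mathfrak q(t)$ is the sum, over $s'\equiv t/\tau$, of the images of $\sigma^2e^{-Nt^2}\nu^2\eta m\dd v$ under $X(t,s',\cdot)$. This gives nonnegativity, weak continuity and item 4.

Finally, $\Delta^2y=\hat Z+S_2$, where $S_2$ is smooth and supported in $1\le|x|\le3$. It satisfies $|\partial^\alpha S_2|\le C_\alpha N^{4|\alpha|+16}$, with an additional factor $N^{-P}$ for $|t|\le\delta/4$. Therefore
\[
\tau^2L\Delta^2[y]+\ddot{\mathfrak q}=\tau^{-2}[S_1]+\tau^2L[S_2]+\frac{\sigma^2}{2\pi}\partial_t^2[\hat\mu].
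\]
The first two terms have $C^k$ norm at most $C(N^4/\tau)^{k+8}(N^{-P}+e^{-N\delta^2/16})\le C$. The function $\hat\mu(t,x)$ does not contain the fast variable $t/\tau$. By \eqref{convert}, the last term has $C^k$ norm at most $CN^{4k+8}$.
\end{proof}

\section{The counterexample}\label{sec5}

\subsection{Coupling the stages}

We now place $n$ stages in concentric shells, with the fastest one innermost.

\begin{proposition}\label{cascade}
Let $k,n\in\N$, $\delta\in(0,1]$, and $D:=(-\delta,\delta)\times\{|x|<\delta\}$. Let $\eta\in C_c^\infty(-\delta,\delta)$ be a cut-off with $\eta=1$ for $|t|\le3\delta/4$. For all large $N$ there are a function $w\in C_c(D)$ with $0\le w\le2$ and a weakly continuous family of nonnegative measures $q(t)$, supported in a compact subset of $D$, with the following properties.
\begin{enumerate}
\item $w(t)=0$ on $\supp q(t)$, and every ball of radius $\rho$ has $q(t)$-measure at most $CN^3\rho^{d-1}$.
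\item $L\Delta^2w+\ddot q\in C_c^\infty(D)$, and its $C^k$ norm is at most $CN^{7k+56}$.
\item For $|x|<1/N$ we have
\[
\Delta w=\Lambda\,\omega^{-2}\,\eta(t)\,e^{-Nt^2}\cos(\omega t),\qquad\text{where }\omega=N^{n+5}\text{ and }\Lambda\ge1/N\text{ is a number.}
\]
\end{enumerate}
The constant $C$ does not depend on $N$.
\end{proposition}

\begin{proof}
Put $a:=1/(7n)$, $\eps:=N^{-a}$ and $P:=(n+7)(k+8)$. Starting from $b_0:=3$, choose integers $b_0<b_1<\dots<b_{n+1}$, independent of $N$, such that
\[
R_i:=\eps^{-1/(b_i+2)}\qquad\text{satisfies}\qquad R_i^{(1-b_{i+1})/2}\le N^{-P}.
\]
Define radii and time scales by $\rho_n:=\delta/8$, $\rho_i:=\rho_{i+1}/R_i$, and $\tau_i:=N^{i-n-5}$. For large $N$ we have $1/N\le\rho_0\le1$.

We start with $y_0:=F_0^+:=|x|^2\cos s$. Given $F_i^+$ with $i<n$, put
\[
F_{i+1}(t,s,x):=\eps^7N^{-2}F_i^+(t,Ns,R_ix).
\]
This field takes values in $\cF_{b_{i+1},b_{i+2}}$. Dilation by $R_i$ has norm at most $CR_i^{b_i+2}=C/\eps$ on $\cF_{b_i+1,b_{i+1}}$. By Bernstein's inequality, each $s$-derivative of $F_i^+$ costs a factor $N$, so each $s$-derivative of $F_{i+1}$ costs $N^2$. Hence $\partial_s^2F_{i+1}=\cO(\eps^6)$. We apply Proposition \ref{stage} with $(b,M,\tau)=(b_{i+1},b_{i+2},\tau_{i+1})$ and obtain $y_{i+1}$, $y_{*,i+1}$, $F_{i+1}^+$ and $\mathfrak q_{i+1}$. Define
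\[
W_i:=\eps^{7(n-i)}\tau_i^2\,e^{-Nt^2}y_i(t,t/\tau_i,x/\rho_i),\qquad q:=\sum_{i=1}^n\eps^{7(n-i)}\rho_i^{-4}\,\mathfrak q_i(t,x/\rho_i),
\]
where the measures are rescaled as distributions. Define $W_{*,i}$ like $W_i$, with $y_{*,i}$ in place of $y_i$.

After these rescalings, $F_i^+$ and $F_{i+1}$ become the same function. So by item 1 of Proposition \ref{stage},
\begin{equation}\label{match}
|\partial^\alpha(W_i-W_{i+1})|\le C_\alpha N^{(n+7)|\alpha|-P}\qquad\text{for }\ \rho_i\sqrt{R_i}\le|x|\le2\rho_i\sqrt{R_i}.
\end{equation}
Glue $W_i$ to $W_{i+1}$ in this shell with a rescaled radial cut-off, and call the resulting function $W$. Items 1 and 2 of Proposition \ref{stage} give $e^{Nt^2}|W|\le C\tau_n^2/\eps\le1$ for $|x|\le\delta$. The same bound holds for $W_{*,i}$.

Take a cut-off that is supported in the interior of $A_{1/3}$ and equals one on $A_{1/4}$, and let $\chi_i$ be its dilation by $\rho_i$. Let $\chi\in C_c^\infty(\{|x|<\delta\})$ be a cut-off with $\chi=1$ for $|x|\le\delta/2$. Put
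\[
w:=\eta(t)\chi(x)\Bigl(\sum_{i=1}^n\chi_i\,(W-W_{*,i})+\Bigl(1-\sum_{i=1}^n\chi_i\Bigr)\bigl(W+e^{-Nt^2}\bigr)\Bigr).
\]
Then $0\le w\le2$, and item 1 follows from items 3 and 4 of Proposition \ref{stage}. Item 3 holds with $\Lambda=2d\,\eps^{7n}\rho_0^{-2}\ge1/N$.

It remains to estimate $L\Delta^2w+\ddot q$ in $C^k$. It consists of the following smooth contributions.
\begin{itemize}
\item The residual of stage $i$ is bounded by $C\rho_i^{-k-4}N^{4k+8}\le CN^{5k+12}$.
\item The errors from gluing are bounded by $C$, due to \eqref{match} and the choice of $P$.
\item The terms added to $W$ do not contain the fast variables and contribute at most $CN^{5(k+8)}$.
\item On $\supp\nabla\chi$ we have $W=W_n$ and $y_n=\cO(1)$. Each derivative costs at most $N^2/\tau_n=N^7$, which gives $CN^{7(k+8)}$.
\item Where $\eta\ne1$, we have $q=0$. There the derivatives of $w$ are bounded by powers of $N$ times $e^{-N\delta^2/4}$.
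\end{itemize}
This proves item 2.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{main}]
Take the reference solution from Lemma \ref{reference}. For $k\in\N$ choose $\delta_k\in(0,1]$, pairwise disjoint closed balls $\bar B(x_k,\delta_k)\subset B_0$, and intervals $I_k:=(\hat t_k-\delta_k,\hat t_k+\delta_k)\subset I_0$. We do this in such a way that every nonempty open subinterval of $I_0$ contains infinitely many $I_k$.

Apply Proposition \ref{cascade} with these $k$ and $\delta_k$, with
\[
n:=k(8k+d+60),
\]
and with $N=N_k$ to be chosen. Translate $w$ and $q$ to $(\hat t_k,x_k)$, multiply them by $N_k^{-7k-57}$, and call the results $w^k$ and $q^k$. Write $\omega_k:=N_k^{n+5}$. Below, $C_k$ denotes constants that do not depend on any $N_i$.

\emph{Step 1. The perturbations.}
Let $\eta_*(t)$ be a cut-off that equals one to the left of $I_*$ and zero to the right of $I_*$. Define the distributions
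\[
z^k:=\eta_*\int_0^tw^k\dd t',\qquad g^k:=-(1+\sigma\partial_t)\Delta z^k,\qquad\xi^k:=\ddot g^k-g^k,
\]
\[
\ell^k:=-\dot q^k+(\sigma\partial_t-1)\Delta\xi^k=-\dot q^k-L\Delta^2z^k .
\]
They are supported in $O$. Put $r^k:=L\Delta^2w^k+\ddot q^k$. To the left of $I_*$ we have $\ell^k=-\int_0^tr^k\dd t'$. Since $L1=1$, we have $\Delta^2\int_Iw^k\dd t=\int_Ir^k\dd t$. Hence $\ell^k=-(L\eta_*)\int_Ir^k\dd t$ to the right of $I_k$. It follows that $\ell^k\in C_c^\infty(Q)$ and $\|\ell^k\|_{C^k}\le C_k/N_k$.

Let $\mathcal X:=L^\infty(I,V)\cap L^\infty(Q)$. The bound on the measure of balls shows that the Green potential $U^k:=(-\Delta)^{-1}q^k$ is at most $C_k/N_k$. Since $\|U^k(t)\|_V^2=\int U^k\dd q^k(t)$, we get $\|U^k\|_{\mathcal X}\le C_k/N_k$. The distribution $u^k:=q^k-\sigma\Delta\xi^k$ vanishes for small $t$ and solves $\sigma\dot u^k-u^k=-q^k-\sigma\ell^k$. Therefore
\[
\sigma\xi^k(t)=-U^k(t)-\int_0^te^{(t-t')/\sigma}\bigl(\sigma^{-1}U^k+(-\Delta)^{-1}\ell^k\bigr)(t')\dd t' .
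\]
Solving the ordinary differential equations that link $\xi^k$, $g^k$ and $\Delta z^k$, we conclude that $\xi^k$, $g^k$, $\dot g^k$ and $\dot z^k$ have norm at most $C_k/N_k$ in $\mathcal X$.

Fix a smooth function $\varphi_0$ with integral one and compact support in the open unit ball. Put $\varphi_k:=N_k^{-k-1}\varphi_0(N_k(x-x_k))$, so that $\|\varphi_k\|_{C^k}\le C_k/N_k$. Let $f_k(t):=(\xi^k(t),\varphi_k)_H$. On $I_0$ we have
\[
\dot f_k=(1-\partial_t^2)(1+\sigma\partial_t)(\Delta w^k,\varphi_k)_H .
\]
By item 3 of Proposition \ref{cascade}, the function $(\Delta w^k,\varphi_k)_H$ is a translate of
\[
\Lambda_k\,\omega_k^{-2}\,\eta(t)\,e^{-N_kt^2}\cos(\omega_kt),\qquad\Lambda_k\ge N_k^{-8k-d-59}.
\]
So on $I_0$ the derivative $\dot f_k$ is smooth and supported in $I_k$. Since $\int\eta e^{-N_kt^2}\cos^2(\omega_kt)\dd t\ge cN_k^{-1/2}$, we obtain for large $N_k$
\begin{equation}\label{lower}
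\Bigl|\int_{I_0}\dot f_k\,e^{-\mathrm i\omega_kt}\dd t\Bigr|\ge c\,\sigma\,\omega_k\Lambda_kN_k^{-1/2}\ge\omega_kN_k^{-8k-d-60}\ge\omega_k^{1-1/k}.
\end{equation}

\emph{Step 2. Summation.}
Let $\kappa_0>0$ be small and put $\omega_0:=1$. Choose the numbers $N_k$ successively so large that the above estimates hold, $\omega_k>2\omega_{k-1}$, and
\begin{equation}\label{choice}
\frac{C_k}{N_k}\le\frac{\kappa_0\,2^{-k}}{\omega_{k-1}},\qquad\sum_{i<k}\|\dot f_i\|_{L^1(I_0)}\le\omega_k^{1/2}.
\end{equation}
Define
\[
\bar z:=z_1+\sum_kz^k,\qquad\bar g:=g_1+\sum_kg^k,\qquad q:=\sum_kq^k,\qquad\varphi:=\sum_k\varphi_k .
\]
The series $\sum\varphi_k$ and $\sum\ell^k$ converge with all derivatives and have compact support.

By the definition of $g^k$, the friction force of $(\bar z,\bar g)$ is $\lambda_1$. The velocity has been changed only on $(I_0\cup I_*)\times B_0$, where $\lambda_1=1$. It equals $\sum w^k\ge0$ on $I_0\times B_0$, and it stays positive on $I_*\times B_0$ if $\kappa_0$ is small. So $(\bar z,\bar g)$ is feasible. The balls are disjoint and each $w^k$ is continuous, so $\langle q,\dot{\bar z}\rangle=\sum\int w^k\dd q^k=0$. For small $\kappa_0$, the remaining assumptions of Lemma \ref{suff} follow from Lemma \ref{reference} and \eqref{choice}. This proves the first assertion.

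\emph{Step 3. Failure of regularity.}
Put $f:=(\xi,\varphi)_H=(\xi_1,\varphi)_H+\sum_kf_k$. Suppose that $f\in W^{\gamma,1}(I')$ for some nonempty open interval $I'\subset I_0$. We may assume $0<\gamma<\frac12$. Take a cut-off $\chi\in C_c^\infty(I')$ that equals one on a subinterval, and define
\[
\mathcal I_k(f):=\int f\;\partial_t\bigl(\chi e^{-\mathrm i\omega_kt}\bigr)\dd t .
\]
The Fourier transform of a function in $W^{\gamma,1}(\R)$ decays like $|\omega|^{-\gamma}$. Hence $|\mathcal I_k(f)|\le C\omega_k^{1-\gamma}$.

On the other hand, $\chi=1$ on $I_k$ for infinitely many $k$. For these $k$, \eqref{lower} gives $|\mathcal I_k(f_k)|\ge\omega_k^{1-1/k}$. The smooth function $(\xi_1,\varphi)_H$ contributes at most $C$ to $\mathcal I_k(f)$. By \eqref{choice}, the terms $f_i$ with $i<k$ contribute at most $\omega_k^{1/2}$, and those with $i>k$ contribute at most $C\omega_k\sum_{i>k}\|f_i\|_\infty\le C$. Thus $\omega_k^{1-1/k}\le C\omega_k^{1-\gamma}$ for infinitely many $k$, which is a contradiction.
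\end{proof}

Since $\varphi$ is smooth, the choice of the spatial norm plays no role. The theorem also rules out uniform fractional estimates for the smoothing scheme.

\begin{corollary}\label{cor}
Consider the problem from Theorem \ref{main}. Let $\gamma\in(0,1)$, $p\in[1,\infty]$, and let $I'\subset I_0$ be a nonempty open interval.
\begin{enumerate}
\item For every Banach space $X$ continuously embedded in $\cD'(\Omega)$ we have
\[
\xi\notin W^{\gamma,p}(I',X),\qquad\xi\notin BV(I',X),\qquad\bar g\notin W^{2+\gamma,p}(I',X).
\]
\item We have $u\in W^{1,\infty}(I,V^*)$, but $u\notin W^{1+\gamma,p}(I',V^*)$ and $q\notin W^{\gamma,p}(I',V^*)$.
\item Let $\xi_\rho$ be the adjoint states of global solutions of the smoothed problems $(P_\rho)$ that \cite[Section 5.2]{GW} associates with $(\bar z,\bar g)$. Then $\|(\xi_\rho,\varphi)_H\|_{W^{\gamma,1}(I')}\to\infty$ as $\rho\searrow0$.
\end{enumerate}
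\end{corollary}

\begin{proof}
Testing with $\varphi$ is a bounded functional on $X$, and both $W^{\gamma,p}(I')$ and $BV(I')$ embed into $W^{\gamma/2,1}(I')$. This gives the first assertion. The second follows from \eqref{adj} and $q=u+\sigma\Delta\xi$, because $j_1'(\bar z)=\ell$ is smooth. By \cite[Theorems 5.2 and 5.4]{GW}, $\xi_\rho\to\xi$ in the sense of distributions. A subsequence of $(\xi_\rho,\varphi)_H$ that is bounded in $W^{\gamma,1}(I')$ would converge in $L^1(I')$. Fatou's lemma would then give $(\xi,\varphi)_H\in W^{\gamma,1}(I')$.
\end{proof}

\begin{remark}
The same pair $(\bar z,\bar g)$ is the unique global solution for the tracking functional $j_1(z)=\frac\mu2\|z-z_d\|_{L^2(Q)}^2$ with $z_d:=\bar z-\ell/\mu$ and $\mu>\sum_{i\ge1}\|\phi_i\|_{L^2(Q)}^2$. This is immediate from the proof of Lemma \ref{suff}. Here the target belongs to $H^2(I,V)$, but it is not smooth.
\end{remark}

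\section{Conclusion and outlook}

In dimension $d\ge2$, the regularity $\xi\in L^\infty(I,H_0^1(\Omega))$ from \cite{GW} cannot be improved by any fractional time derivative. This holds for smooth data, for a unique global solution with quadratic growth, and in every spatial norm. The loss of regularity therefore belongs to the control problem itself and is not caused by the smoothing method.

The construction uses rotating waves and does not cover $d=1$. It also leaves open whether the adjoint state of a global solution always has some weaker modulus of continuity in $L^1(I,H)$, for instance a logarithmic one, and what happens for analytic data.

\begin{thebibliography}{9}

\bibitem{ADH}
A.~Ahmad Ali, K.~Deckelnick, and M.~Hinze.
Global minima for optimal control of the obstacle problem.
{\em ESAIM Control Optim. Calc. Var.}, 26, 2020.

\bibitem{Betz}
L.~Betz.
Strong stationarity for the control of viscous history-dependent evolutionary VIs arising in applications.
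arXiv:2302.14385, 2023.

\bibitem{BC}
M.~Brokate and C.~Christof.
Strong stationarity conditions for optimal control problems governed by a rate-independent evolution variational inequality.
arXiv:2205.01196, 2022.

\bibitem{CW}
C.~Christof and G.~Wachsmuth.
On second-order optimality conditions for optimal control problems governed by the obstacle problem.
arXiv:1906.09065, 2019.

\bibitem{CH}
R.~Courant and D.~Hilbert.
{\em Methods of Mathematical Physics, Vol.~II}.
Interscience, New York, 1962.

\bibitem{GW}
T.~Geiger and D.~Wachsmuth.
Optimal control of an evolution equation with non-smooth dissipation.
arXiv:1801.04077, 2018.

\bibitem{KW}
K.~Kunisch and D.~Wachsmuth.
Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities.
{\em ESAIM Control Optim. Calc. Var.}, 18:520--547, 2012.

\bibitem{SWW}
U.~Stefanelli, D.~Wachsmuth, and G.~Wachsmuth.
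Optimal control of a rate-independent evolution equation via viscous regularization.
arXiv:1607.00809, 2016.

\bibitem{Sus}
H.~J. Sussmann.
A weak regularity theorem for real analytic optimal control problems.
{\em Rev. Mat. Iberoamericana}, 2:307--317, 1986.

\end{thebibliography}

\end{document}
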